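# Sample Complexity of Rotation-Invariant Learning for Arbitrary Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning algorithms, including fully connected networks trained by gradient descent, behave identically in all orthonormal coordinate systems. In dimension $d$, this symmetry is known to cost order $d$ samples for linear targets and order $d^2$ samples for certain quadratic ones. In this work, we determine its cost for general targets. For every rotation-invariant input distribution and every bounded target, we show that an invariant learner with $n$ samples cannot improve, by more than a factor of two, on the best approximation of the target by a function of the norm and $16n/d$ linear projections. The bound assumes no smoothness and places no limit on computation. At fixed accuracy it is attained up to a logarithm of the target's modulus of continuity. In particular, approximate multi-index models are the only targets that invariant learners can learn from $O(d)$ samples. We further determine, up to logarithmic factors, the averaged learning curve of each bounded target and the minimax price of invariance over each bounded star-shaped class. The main tool is a rate-distortion inequality on the orthogonal group.

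## 1 Introduction

A learning algorithm is *rotation invariant* if rotating the training inputs and the test input together leaves its prediction unchanged. Examples are ridge regression, kernel machines with radial or inner-product kernels, and fully connected networks trained by stochastic gradient descent from a Gaussian initialization (Ng, 2004; Li et al., 2021). Such an algorithm cannot use the coordinate system in which the data are presented. It must infer from the sample how the target is oriented in space, however simple the target looks in the given coordinates.

**Symmetry as a Source of Sample Cost.** This observation yields lower bounds that hold for networks of any width and depth, trained for any length of time. Ng (2004) used it to show that a threshold of one coordinate requires $\Omega(d)$ samples. Li et al. (2021) showed that the sign of a particular quadratic form requires $\Omega(d^2)$ samples, although a convolutional network learns it from $O(1)$. These proofs rest on an explicit description of the rotated copies of one target.

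**General Targets.** The examples leave open which property of a target determines its cost. One sufficient condition for a low cost is familiar. A *multi-index model* depends on $k$ linear projections of the input, so its orientation has at most $kd$ parameters. Other functions might be cheap for other reasons, such as a large set of approximate symmetries that is unrelated to any subspace. Excluding this possibility is difficult for rough targets. Their dependence on the rotation has no useful Lipschitz constant, so concentration of measure on the orthogonal group does not apply directly.

**Problem Setup.** Let $d\ge 6$, and let $\mu$ be a probability measure on $\mathbb R^d$ that is invariant under the orthogonal group $O(d)$. We write $\|\cdot\|$ for the norm of $L_2(\mu)$ and $|\cdot|$ for the Euclidean norm. Given a target $f\in L_2(\mu)$, the sample $S=(X_i,Y_i)_{i=1}^n$ is i.i.d. with $X_i\sim\mu$. The labels follow one of two models.

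- *Gaussian model:* $Y=f(X)+\xi$, with $\xi\sim\mathcal N(0,1)$ independent of $X$.
- *Binary model:* $Y\in\{-1,1\}$ and $\mathbb E[Y\mid X]=f(X)$. This includes noiseless classification.

A learner $\mathcal A$ maps a sample and a test point to a possibly random prediction $\mathcal A(S,x)$. With $X\sim\mu$ independent of $S$, we study
$$
R_n(\mathcal A,f)=\mathbb E\big[(\mathcal A(S,X)-f(X))^2\big],\qquad R_n^{\rm inv}(f)=\inf_{\mathcal A\ \text{invariant}}R_n(\mathcal A,f),
$$
and the sample complexity $N(f,\varepsilon)=\inf\{n\ge0: R_n^{\rm inv}(f)\le\varepsilon\}$. The learner may be designed with full knowledge of $f$ and $\mu$. Without invariance it would need no data, so $N(f,\varepsilon)$ measures the cost of the symmetry alone.

**Our Contributions.** Let $\kappa(f,\varepsilon)$ be the smallest $k$ such that $f$ is within squared distance $\varepsilon$ of a function of $|x|$ and $k$ linear projections. For every target with $|f|\le1$, we prove
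$$
N(f,\varepsilon)\ \ge\ \frac{d\,\kappa(f,2\varepsilon)}{16}.
$$
We also prove an upper bound of order $d\,\kappa(f,\varepsilon/64)$ for fixed $\varepsilon$. It carries a logarithmic factor, which is independent of $d$ for Gaussian inputs and targets with a bounded Lipschitz constant. We then show that one bias-variance trade-off over $k$ gives both the averaged learning curve and the minimax price of invariance. All lower bounds follow from Theorem 4.3, which says that $o(kd)$ bits about a random rotation cannot reveal more of a function than its best approximation with $k$ indices.

## 2 Related Work

Lower bounds for all rotation-invariant learners were given by Ng (2004) and developed for sparse linear targets by Warmuth et al. (2021; 2024). Ghosh et al. (2026) treat logistic targets with sampled labels. The work closest to ours is that of Li et al. (2021), who reduce invariant learning of one function to learning its orbit and obtain the $\Omega(d^2)$ bound mentioned above. Wang & Wu (2023) and Lahoti et al. (2024) construct further tasks that separate architectures in this way. Results for general targets restrict the algorithm instead. Ghorbani et al. (2021) cover inner-product kernel regression, and Abbe & Boix-Adserà (2022) characterize efficient weak learning by noisy gradient descent. A separate literature assumes a multi-index target and studies how to learn it (Damian et al., 2022; Bruna & Hsu, 2025). We are not aware of an earlier result showing that this structure is necessary for all invariant learners.

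Our proof uses two established ideas. The first is that contraction of Lipschitz constants implies a spectral gap (Chen, 1998; Ollivier, 2009). The second is to condition on the coordinates about which too much is known, as in presampling (Unruh, 2007) and communication complexity (Göös et al., 2016). Evra et al. (2024) combine such conditioning with hypercontractivity to find large subgroups in product sets of finite special linear groups. For compact groups, Ellis et al. (2024) prove mixing results for sets of measure at least $e^{-O(d)}$. We need distributions as concentrated as a set of measure $e^{-kd}$, for all $k\le d$, and these need not mix. Our upper bounds use standard covering arguments (Yang & Barron, 1999).

## 3 Properties of Invariant Learners

### 3.1 Reduction to an Unknown Rotation

For $Q\in O(d)$, write $QS=(QX_i,Y_i)_{i=1}^n$.

**Definition 3.1** (Rotation Invariance; Ng, 2004)**.** A learner is *invariant* if $\mathcal A(QS,Qx)$ and $\mathcal A(S,x)$ have the same distribution for all $S$, $x$ and $Q\in O(d)$.

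Let $H$ be the Haar probability measure on $O(d)$. For a distribution $\nu$ on $O(d)$ and $U\sim\nu$, put
$$
\mathcal V(\nu,f)=\mathbb E\big\|f\circ U-\mathbb E[f\circ U]\big\|^2 .
$$
The following lemma is the Bayesian form of the usual reduction to the orbit of $f$.

**Lemma 3.2** (Invariant Risk as Bayes Risk)**.** *Draw $U\sim H$, draw $S$ from the target $f\circ U$, and let $\nu_S$ be the posterior of $U$. Then $R_n^{\rm inv}(f)=\mathbb E\,\mathcal V(\nu_S,f)$. In particular, $R_n^{\rm inv}(f)$ is nonincreasing in $n$.*

All proofs are collected in Appendix A.

### 3.2 Approximation by Multi-Index Models

For a subspace $V$ with orthogonal projection $P_V$, let $G_V\subseteq O(d)$ be the subgroup that fixes $V$ pointwise. Averaging over $G_V$ defines the orthogonal projection
$$
\Pi_Vf=\int_{G_V}f\circ W\,dW=\mathbb E\big[f(X)\,\big|\,P_VX,\ |X|\big].
$$

**Definition 3.3** (Index Error and Index Dimension)**.** For $0\le k\le d$ and $\varepsilon>0$, let
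$$
\mathcal E_k(f)=\min_{\dim V=k}\|f-\Pi_Vf\|^2,\qquad \kappa(f,\varepsilon)=\min\{k:\mathcal E_k(f)\le\varepsilon\}.
$$

The minimum over $V$ is attained because $Q\mapsto f\circ Q$ is continuous from $O(d)$ to $L_2(\mu)$. The errors are nonincreasing in $k$, do not change when $f$ is rotated, and satisfy $\mathcal E_d(f)=0$. The norm is included because radial functions cost an invariant learner nothing. Indeed, Lemma 3.2 gives $R_0^{\rm inv}(f)=\mathcal E_0(f)$.

### 3.3 Resolution

Our upper bounds also depend on how precisely a rotation has to be specified.

**Definition 3.4** (Resolution)**.** Let $\delta(f,\varepsilon)$ be the largest $\delta\le1$ such that $\|f\circ Q-f\|^2\le\varepsilon$ for all $Q\in O(d)$ with $\|Q-I\|_{\rm op}<\delta$. The *resolution* is $\ell(f,\varepsilon)=\log(12/\delta(f,\varepsilon))$.

By continuity, the resolution is finite for every $f\in L_2(\mu)$. It is small under mild conditions.

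**Lemma 3.5** (Resolution of Lipschitz Targets)**.** *If $f$ is $L$-Lipschitz, then $\delta(f,\varepsilon)^2\ge\min\{1,\varepsilon/(L^2\mathbb E|X|^2)\}$. If in addition $\mu$ is standard Gaussian, then $\delta(f,\varepsilon)\ge\min\{1,\varepsilon/(2L^2)\}$.*

## 4 Information about a Random Rotation

By Lemma 3.2, we need to bound $\mathcal V(\nu,f)$ from below for a posterior $\nu$. We will use only its Kullback-Leibler divergence from $H$.

### 4.1 Mixing from Pairs of Directions

**Definition 4.1** (Pair Divergence)**.** Let $W$ be a random element of $O(m)$, $m\ge3$. Its *pair divergence* $\Delta(W)$ is the supremum of $\mathrm{KL}(\mathrm{Law}(Z)\,\|\,\mathrm{Unif})$ over
$$
Z=(Wx,Wv)\quad\text{and}\quad Z=(W^{-1}x,W^{-1}v),
$$
where $(x,v)$ ranges over orthonormal pairs in $\mathbb R^m$ and $\mathrm{Unif}$ is the uniform law on such pairs.

**Lemma 4.2** (Spectral Gap from Pair Divergence)**.** *For $h\in L_2(\mathbb S^{m-1})$, let $Th(x)=\mathbb E\,h(Wx)$. If $h$ has mean zero, then*
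$$
\|Th\|_{L_2(\mathbb S^{m-1})}^2\le\Big(1-e^{-2\Delta(W)/(m-2)}\Big)\|h\|_{L_2(\mathbb S^{m-1})}^2 .
$$

The lemma covers spherical harmonics of all degrees at once. The derivative of $Th$ at $x$ in direction $v$ is $\mathbb E\langle\nabla h(Wx),Wv\rangle$, and the gradient depends on $W$ only through $Wx$. We may therefore replace $Wv$ by its conditional mean given $Wx$, which is short when the pair divergence is small. Thus $T$ contracts Lipschitz constants. Iterating the contraction removes any dependence on the Lipschitz constant of $h$ itself.

### 4.2 A Rate-Distortion Inequality

A posterior can have a large pair divergence, since it may locate a few directions very accurately. In that case we reveal the pair in question. This adds two indices and uses up a corresponding share of the divergence from $H$. Repeating the step leads to our main inequality.

**Theorem 4.3.** *For every distribution $\nu$ on $O(d)$, every $f\in L_2(\mu)$ and every $0\le k\le d$,*
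$$
\mathcal V(\nu,f)\ \ge\ \mathcal E_k(f)\,\exp\Big(-\frac{16\,\mathrm{KL}(\nu\,\|\,H)}{(k+1)\,d}\Big).
$$

The right-hand side is the distortion-rate function of $(k+1)d/8$ independent Gaussian variables with total variance $\mathcal E_k(f)$. Its leading constant is one, so a divergence of $o(kd)$ gives no first-order improvement on the best approximation with $k$ indices.

## 5 Sample Complexity and Convergence Rates

### 5.1 Sample Complexity of a Single Target

**Theorem 5.1.** *Let $b=\log2$ in the binary model and $b=\frac12\log(1+\mathcal E_0(f))$ in the Gaussian model. For every target $f$ and every $n\ge0$,*
$$
R_n^{\rm inv}(f)\ \ge\ \max_{0\le k\le d}\ \mathcal E_k(f)\,\exp\Big(-\frac{16\,b\,n}{(k+1)\,d}\Big).
$$

If $|f|\le1$, then $b\le\log 2$ in both models. Taking $k=\min\{\lfloor16n/d\rfloor,d\}$ gives $R_n^{\rm inv}(f)\ge\mathcal E_k(f)/2$, as stated in the abstract. The next theorem adds a converse.

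**Theorem 5.2.** *Suppose $|f|\le1$. In both models and for every $\varepsilon>0$,*
$$
\frac{d\,\kappa(f,2\varepsilon)}{16}\ \le\ N(f,\varepsilon)\ \le\ \Big\lceil\frac{64\,\ell(f,\varepsilon/32)}{\varepsilon}\;d\,\kappa(f,\varepsilon/64)\Big\rceil .
$$

Consider targets $f_d$ bounded by one, and fix $\gamma\in[0,1]$. If $O(d^{1+\gamma})$ samples suffice at every fixed accuracy, then $O(d^\gamma)$ indices suffice at every fixed accuracy. The converse holds whenever the resolution at each accuracy is bounded in $d$, for instance under the Gaussian condition of Lemma 3.5 with fixed $L$. Table 1 compares the lower bound with earlier ones.

| Target | Reference | Samples at small constant error |
|---|---|---|
| Threshold of a coordinate | Ng (2004) | $\Omega(d)$ |
| Sign of a fixed quadratic form | Li et al. (2021) | $\Omega(d^2)$ |
| Any $f$ bounded by one | Theorem 5.2 | $\Omega(d\,\kappa(f,2\varepsilon))$ |

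*Table 1: Lower bounds for rotation-invariant learners.*

**Remark 5.3.** Exact symmetry of the inputs is not needed for the lower bound. In the binary model, suppose $X$ has a density $p\ge p_0>0$ with respect to $\mu$, and $\int p\log p\,d\mu\le c_0$. Then Theorem 5.1 holds with $b=\log2+c_0$ and an extra factor $p_0$ on the right.

**Remark 5.4.** An upper bound cannot depend on the index dimension alone. For Gaussian inputs, $f_\lambda(x)=\cos(\lambda x_1)$ has $\mathcal E_1(f_\lambda)=0$, but $R_n^{\rm inv}(f_\lambda)\to1/2$ as $\lambda\to\infty$ for fixed $n$ and $d$.

### 5.2 Learning Curves

The dependence on the accuracy is described by the trade-off
$$
\Psi_n(f)=\min_{0\le k\le d}\Big\{\mathcal E_k(f)+\frac{kd}{n}\Big\}.
$$

**Theorem 5.5.** *In the Gaussian model, for $|f|\le1$ and $n\ge1$,*
$$
\frac{\Psi_n(f)}{11}\ \le\ \frac1n\sum_{t=0}^{n-1}R_t^{\rm inv}(f)\ \le\ 7\,\ell(f,1/n)\,\Psi_n(f).
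$$
*The lower bound holds for all $f\in L_2(\mu)$.*

Up to the resolution, the best invariant learner therefore performs as if it chose a number $k$ of directions, estimated their $kd$ coordinates, and ignored the rest of the target.

### 5.3 The Minimax Price of Invariance

We now let the target be unknown. For a class $\mathcal F$, let $R_n^*(\mathcal F)=\inf_{\mathcal A}\sup_{f\in\mathcal F}R_n(\mathcal A,f)$, and define $R_n^{\rm inv}(\mathcal F)$ in the same way with the infimum restricted to invariant learners. Put $\Psi_n(\mathcal F)=\sup_{f\in\mathcal F}\Psi_n(f)$ and $\ell_n(\mathcal F)=\sup_{f\in\mathcal F}\ell(f,1/n)$.

**Assumption 5.6.** The class $\mathcal F$ is nonempty, its members are bounded by one, and $\lambda f\in\mathcal F$ for all $f\in\mathcal F$ and $\lambda\in[0,1]$.

**Theorem 5.7.** *In the Gaussian model under Assumption 5.6, for $n\ge1$ and an absolute constant $C$,*
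$$
\max\Big\{R_n^*(\mathcal F),\ \frac{\Psi_n(\mathcal F)}{34\log(32n)}\Big\}\ \le\ R_n^{\rm inv}(\mathcal F)\ \le\ C\Big\{\log(en)\Big(R_n^*(\mathcal F)+\frac1n\Big)+\ell_n(\mathcal F)\,\Psi_n(\mathcal F)\Big\}.
$$

Up to logarithmic factors and a term of order $1/n$, requiring invariance adds $\Psi_n(\mathcal F)$ to the minimax risk. This price can be computed for one function at a time.

## 6 Examples

Applying the theorems requires only an estimate of $\mathcal E_k(f)$.

**Lemma 6.1** (Index Errors of Three Families)**.**

(i) **Odd targets.** *Suppose $f$ changes sign when any one of $x_1,\dots,x_s$ changes sign. Then $\mathcal E_k(f)\ge\|f\|^2/4$ for $k\le3s/4$.*

(ii) **Additive targets.** *Let $\mu$ be standard Gaussian and $f(x)=\sum_jh_j(x_j)$. Let $a_j$ be the squared distance of $h_j$ from the polynomials of degree at most two, ordered so that $a_1\ge\dots\ge a_d$. Then $\mathcal E_k(f)\ge\frac14\sum_{j>k}a_j$ for $k\le d-6$.*

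(iii) **A quadratic threshold.** *Let $\mu$ be standard Gaussian, $d$ even, and $f(x)=\operatorname{sign}\big(\sum_{j\le d/2}x_j^2-\sum_{j>d/2}x_j^2\big)$. Then $\mathcal E_k(f)\ge(1-2k/d)/5$.*

**Parities.** Let $f(x)=\prod_{j\le s}\operatorname{sign}(x_j)$, with Gaussian inputs and noiseless labels. The squared risk of a classifier is four times its error probability. By Theorem 5.1 and part (i), every invariant classifier errs with probability at least $1/32$ when $n\le sd/22$. A union bound over the $s$ signs gives $\|f\circ Q-f\|^2\le2s\|Q-I\|_{\rm op}$, so $O(sd\log(2s))$ samples suffice at fixed accuracy. Both statements hold up to $s=d$, although $f$ has no Hermite component of degree below $s$.

**Additive Models.** Let $d\ge12$ and $f(x)=\sum_jj^{-(1+\alpha)/2}h(x_j)$, where $\alpha>0$ and the square-integrable function $h$ is not a polynomial of degree at most two. Part (ii) and truncation of the sum give $\mathcal E_k(f)\asymp(k+1)^{-\alpha}$ for $k\le d/2$. Hence
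$$
\Psi_n(f)\asymp(d/n)^{\alpha/(1+\alpha)}\qquad\text{for }d\le n\le d^{2+\alpha}.
$$
By Theorem 5.5, this power law bounds the averaged learning curve of every invariant learner from below. It is attained up to a factor $\log n$ when $h$ is Lipschitz and $|f|\le1$.

**Convolutional Versus Fully Connected Networks.** The target in part (iii) is that of Li et al. (2021). Their $\Omega(d^2)$ bound for Gaussian inputs follows from Theorem 5.1 with $k=\lfloor d/4\rfloor$.

## 7 Discussion

We have shown that the sample cost of rotation invariance is governed by the number of linear projections needed to approximate the target, at a price of order $d$ samples per projection. Sparsity, additivity or locality in the given coordinates lower this cost only insofar as they lower that number or the resolution. Multi-index models are usually adopted as a tractable assumption. For invariant learners with symmetric inputs and proportionally many samples, the assumption is also necessary.

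**Limitations and Future Research.** For one fixed target at one fixed sample size, the bounds of Theorem 5.2 differ by a factor of order $\ell/\varepsilon$ and by constants in the accuracy. Theorems 5.5 and 5.7 remove the factor $1/\varepsilon$ by averaging over sample sizes or by allowing the target to be rescaled. We do not know whether $R_n^{\rm inv}(f)\gtrsim\Psi_n(f)$ holds for every $f$ and $n$. Our upper bounds are not computationally efficient. The lower bounds do not cover input distributions that reveal the coordinate system, such as the hypercube, or coordinatewise optimizers such as Adam.

## Impact Statement

This work is theoretical, and we do not foresee direct societal consequences.

## A Proofs and Additional Results

Throughout, $I_n=\mathbb E\,\mathrm{KL}(\nu_S\|H)$ is the mutual information between $U$ and the sample in the experiment of Lemma 3.2.

### A.1 Proof of Lemma 3.2

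If $(X,Y)$ is drawn from the target $f\circ U$, then $(UX,Y)$ is drawn from the target $f$. An invariant learner therefore satisfies $R_n(\mathcal A,f\circ U)=R_n(\mathcal A,f)$ for every $U$. Averaging over $U\sim H$ shows that its risk is at least the Bayes risk $\mathbb E\,\mathcal V(\nu_S,f)$.

Conversely, given any learner $\mathcal A$, define $\mathcal A^{\rm sym}(S,x)=\mathcal A(U^{-1}S,U^{-1}x)$ with an independent $U\sim H$. This learner is invariant, and
$$
R_n(\mathcal A^{\rm sym},f)=\int R_n(\mathcal A,f\circ U)\,dH(U).\tag{1}
$$
Taking for $\mathcal A$ the posterior mean gives equality. The Bayes risk is nonincreasing in $n$. ∎

### A.2 Proof of Lemma 3.5

Let $\|Q-I\|_{\rm op}\le\delta$. The first claim follows from $|f(Qx)-f(x)|\le L\delta|x|$.

For Gaussian $\mu$, let $f_p$ be the Hermite component of degree $p$. This component is identified isometrically with a symmetric tensor, on which composition with $Q$ acts as $(Q^\top)^{\otimes p}$. Since $\|Q^{\otimes p}-I\|_{\rm op}^2\le\min\{2,p\delta\}^2\le2p\delta$,
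$$
\|f\circ Q-f\|^2\le2\delta\sum_pp\,\|f_p\|^2=2\delta\,\mathbb E|\nabla f(X)|^2\le2\delta L^2.\qquad∎
$$

### A.3 Proof of Lemma 4.2

**Step 1: The mean of a distribution on a sphere.** We claim that any random point $Z$ of $\mathbb S^q$, $q\ge1$, whose law has divergence $K$ from the uniform law satisfies
$$
|\mathbb EZ|^2\le1-e^{-2K/q}.\tag{2}
$$
Let $a=\mathbb EZ$. The claim is trivial if $a=0$. If $|a|=1$, then $Z$ is constant and $K=\infty$. Otherwise set
$$
p_a(z)=\Big(\frac{\sqrt{1-|a|^2}}{1-\langle a,z\rangle}\Big)^q .
$$
Write $|a|=\tanh\beta$ and $\langle a,z\rangle=|a|\tanh u$. Under the uniform law, $u$ has density proportional to $\cosh^{-q}u$, and $p_a(z)=(\cosh u/\cosh(u-\beta))^q$. Hence $p_a$ is a probability density with respect to the uniform law. Nonnegativity of the divergence from $p_a$ and Jensen's inequality give
$$
K\ge\mathbb E\log p_a(Z)\ge\frac q2\log(1-|a|^2)-q\log(1-|a|^2)=-\frac q2\log(1-|a|^2),
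$$
which is (2).

**Step 2: Contraction of gradients.** Put $\theta^2=1-e^{-2\Delta(W)/(m-2)}$, and fix an orthonormal pair $(x,v)$. Let $K(y)$ be the divergence of the conditional law of $Wv$ given $Wx=y$ from the uniform law on the unit sphere of $y^\perp$. The chain rule gives $\mathbb EK(Wx)\le\Delta(W)$. By (2) with $q=m-2$ and concavity,
$$
\mathbb E\big|\mathbb E[Wv\mid Wx]\big|^2\le\mathbb E\big[1-e^{-2K(Wx)/(m-2)}\big]\le\theta^2 .
$$
If $h\in C^1(\mathbb S^{m-1})$, then $Th\in C^1(\mathbb S^{m-1})$. Its spherical gradient satisfies
$$
\langle\nabla Th(x),v\rangle=\mathbb E\langle\nabla h(Wx),Wv\rangle=\mathbb E\big\langle\nabla h(Wx),\mathbb E[Wv\mid Wx]\big\rangle\le\theta\,\|\nabla h\|_\infty .
$$
Thus $\|\nabla Th\|_\infty\le\theta\|\nabla h\|_\infty$. The adjoint is $T^*h(x)=\mathbb E\,h(W^{-1}x)$, and it obeys the same bound because $\Delta(W^{-1})=\Delta(W)$.

**Step 3: From gradients to $L_2$.** Let $h\in C^1$ have mean zero and unit $L_2$ norm. The operator $B=T^*T$ is positive semidefinite and preserves means. So $B^jh$ has mean zero and gradient at most $\theta^{2j}\|\nabla h\|_\infty$. As the sphere has diameter $\pi$, we get $\|B^jh\|_\infty\le\pi\theta^{2j}\|\nabla h\|_\infty$. Jensen's inequality for the spectral measure of $h$ yields
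$$
\langle h,Bh\rangle^j\le\langle h,B^jh\rangle\le\pi\theta^{2j}\|\nabla h\|_\infty .
$$
Taking $j$th roots and letting $j\to\infty$ gives $\|Th\|_{L_2}^2=\langle h,Bh\rangle\le\theta^2$. The claim follows because $T$ is bounded and the mean-zero $C^1$ functions are dense among the mean-zero functions in $L_2$. ∎

### A.4 Proof of Theorem 4.3

We may assume $k\le d-1$, since $\mathcal E_d(f)=0$. Set
$$
J=\Big\lfloor\frac{\min\{k,d-3\}}2\Big\rfloor,\qquad w_t=d-2t-2,\qquad D_t=\sum_{s=t}^Jw_s\quad(0\le t\le J).
$$
Call $\mathcal C=U_0G_V$ a *coset of level $t$* if $U_0\in O(d)$ and $\dim V=2t$. Let $H_{\mathcal C}$ be its uniform law, that is, the image of the Haar measure of $G_V$. We prove the following by backward induction on $t$.

*Claim.* For $0\le t\le J$, every coset $\mathcal C$ of level $t$ and every distribution $\nu$ on $\mathcal C$,
$$
\mathcal V(\nu,f)\ge\mathcal E_k(f)\exp\big(-2\,\mathrm{KL}(\nu\|H_{\mathcal C})/D_t\big).\tag{3}
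$$

Let $K=\mathrm{KL}(\nu\|H_{\mathcal C})$, which we may assume finite. Write $U=U_0W$ for $U\sim\nu$, and regard $W\in G_V$ as a random orthogonal map of $V^\perp$. This space has dimension $m=d-2t\ge3$, and $m-2=w_t$. Let $\Delta$ be the pair divergence of $W$. By data processing, $\Delta\le K$.

**Case 1: $\Delta\le Kw_t/D_t$.** This case always applies when $t=J$, and so it starts the induction. Put $g=f\circ U_0$ and $h=g-\Pi_Vg$. Since $\dim V\le k$, we have $\|h\|^2\ge\mathcal E_k(g)=\mathcal E_k(f)$. Moreover $f\circ U=\Pi_Vg+h\circ W$, so
$$
\mathcal V(\nu,f)=\|h\|^2-\|\mathbb E[h\circ W]\|^2 .
$$
By invariance of $\mu$, the input $X$ is distributed as $a+r\omega$. Here $(a,r)=(P_VX,|P_{V^\perp}X|)$, and $\omega$ is independent and uniform on the unit sphere of $V^\perp$. For almost every $(a,r)$, the function $\omega\mapsto h(a+r\omega)$ is square integrable with mean zero, and $W$ acts on $\omega$ alone. Applying Lemma 4.2 and integrating over $(a,r)$ gives
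$$
\mathcal V(\nu,f)\ge e^{-2\Delta/w_t}\|h\|^2\ge e^{-2K/D_t}\,\mathcal E_k(f).
$$

**Case 2: $\Delta>Kw_t/D_t$.** Then $t<J$. There is an orthonormal pair $(x,v)$ in $V^\perp$ such that $Z=(Wx,Wv)$ or $Z=(W^{-1}x,W^{-1}v)$ has divergence $K_Z>Kw_t/D_t$ from the uniform law. Let $V'=V+\operatorname{span}(x,v)$.

For the first choice of $Z$, its level set through $U_0W_1$ is $U_0W_1G_{V'}$. For the second choice it is $U_0G_{V'}W_1=U_0W_1G_{W_1^{-1}V'}$. In both cases each level set $\mathcal C_z$ is a coset of level $t+1$. Under $H_{\mathcal C}$, the pair $Z$ is uniform and the conditional law of $U$ given $Z=z$ is $H_{\mathcal C_z}$. The latter fact follows from the right, respectively left, invariance of the Haar measure of $G_V$ under $G_{V'}$.

Let $\nu_z$ be the conditional law of $U\sim\nu$ given $Z=z$. By the chain rule,
$$
\mathbb E\,\mathrm{KL}(\nu_Z\|H_{\mathcal C_Z})=K-K_Z\le KD_{t+1}/D_t .
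$$
The law of total variance, the induction hypothesis and Jensen's inequality now give
$$
\mathcal V(\nu,f)\ge\mathbb E\,\mathcal V(\nu_Z,f)\ge\mathcal E_k(f)\,\mathbb E\exp\Big(-\frac{2\,\mathrm{KL}(\nu_Z\|H_{\mathcal C_Z})}{D_{t+1}}\Big)\ge\mathcal E_k(f)\,e^{-2K/D_t}.
$$
This proves the claim.

**Conclusion.** Apply (3) with $t=0$ and $\mathcal C=O(d)$. We have $D_0=(J+1)(d-2-J)$, where
$$
J+1\ge\frac{\min\{k+1,d-2\}}2\ge\frac{(k+1)(d-2)}{2d},\qquad d-2-J\ge\frac{d-1}2 .
$$
Since $(d-1)(d-2)\ge d^2/2$ for $d\ge6$, it follows that $D_0\ge(k+1)d/8$. ∎

### A.5 Auxiliary Results

**Lemma A.1** (Information in the Sample)**.** *In the binary model, $I_n\le n\log2$. In the Gaussian model, $I_n\le\frac12\sum_{t<n}\log(1+R_t^{\rm inv}(f))$. In the Gaussian model with $|f|\le1$, also $I_n\ge\frac14\sum_{t<n}R_t^{\rm inv}(f)$.*

*Proof.* Let $S_t$ be the first $t$ observations. The inputs are independent of $U$, so
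$$
I_n=\sum_{t<n}I(U;Y_{t+1}\mid S_t,X_{t+1}).
$$
In the binary model, each term is at most $\log2$.

In the Gaussian model, condition on $(S_t,X_{t+1})$. Let $A=f(UX_{t+1})$ have conditional mean $\bar A$ and conditional variance $v$. By Lemma 3.2, $\mathbb Ev=R_t^{\rm inv}(f)$. The capacity of the Gaussian channel bounds the conditional information by $\frac12\log(1+v)$, and Jensen's inequality gives the upper bound.

If $|f|\le1$, Hoeffding's lemma shows that the conditional law $M$ of $Y_{t+1}$ satisfies $\int e^{\lambda(y-\bar A)}dM(y)\le e^{\lambda^2}$. By the Donsker-Varadhan formula,
$$
\mathrm{KL}(\mathcal N(a,1)\|M)\ge\sup_\lambda\{\lambda(a-\bar A)-\lambda^2\}=(a-\bar A)^2/4 .
$$
Averaging over $a=A$ shows that the conditional information is at least $v/4$. ∎

**Lemma A.2** (Covering an Orbit)**.** *For $0\le k\le d$ and $\varepsilon>0$, the orbit $\{f\circ U:U\in O(d)\}$ has a subset $\mathcal G$ with $\log|\mathcal G|\le kd\,\ell(f,\varepsilon)$ that approximates each of its members within squared distance $2\varepsilon+8\mathcal E_k(f)$.*

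*Proof.* Let $V$ attain $\mathcal E_k(f)$. For $W\in G_V$ we have $\|f\circ W-f\|\le2\mathcal E_k(f)^{1/2}$, which settles the case $k=0$.

For $k\ge1$, let the columns of $E\in\mathbb R^{d\times k}$ be an orthonormal basis of $V$. Put $\delta=\delta(f,\varepsilon)$ and $\eta=\delta/5$. By the volume bound, $\{U^{-1}E:U\in O(d)\}$ has an $\eta$-net $\{U_j^{-1}E\}$ in operator norm of size at most $(1+2/\eta)^{kd}\le(12/\delta)^{kd}$. Let $\mathcal G=\{f\circ U_j\}$.

Given $U$, choose $j$ so that $A=UU_j^{-1}$ and $E'=AE$ satisfy $\|E'-E\|_{\rm op}\le\eta$. With $P=EE^\top$ and $P'=E'E'^\top$, define
$$
M=E'E^\top+(I-P')(I-P)=I+(E'-E)E^\top-P'(I-P).
$$
As $\|(I-P)E'\|_{\rm op}\le\eta$, we have $\|M-I\|_{\rm op}\le2\eta<1$. Also $ME=E'$ and $M^\top ME=E$. The orthogonal matrix $Q=M(M^\top M)^{-1/2}$ therefore satisfies $QE=E'$. The singular values of $M$ are within $2\eta$ of one, so $\|Q-I\|_{\rm op}\le4\eta<\delta$. Hence $A=QW$ with $W\in G_V$, and
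$$
\|f\circ U-f\circ U_j\|=\|f\circ A-f\|\le\|f\circ Q-f\|+\|f\circ W-f\|\le\sqrt\varepsilon+2\mathcal E_k(f)^{1/2}.
$$
Squaring proves the lemma. ∎

The next bound is standard. We include its proof to fix the constants.

**Lemma A.3** (Least Squares over a Finite Class)**.** *Let $f$ and the members of a finite class $\mathcal G$ be bounded by one. In both models, the least squares estimator $\hat g$ over $\mathcal G$ satisfies*
$$
\mathbb E\|\hat g-f\|^2\le4\min_{g\in\mathcal G}\|g-f\|^2+\frac{16\log|\mathcal G|}n .
$$

*Proof.* Put $u=g(X)-f(X)$, $\zeta=Y-f(X)$ and $Z_g=(Y-g(X))^2-\zeta^2=u^2-2u\zeta$. Given $X$, the noise $\zeta$ is centered and sub-Gaussian with variance proxy one. As $|u|\le2$,
$$
\mathbb Ee^{-Z_g/4}\le\mathbb Ee^{-u^2/8}\le1-\mathbb Eu^2/16\le e^{-\|g-f\|^2/16}.
$$
Bounding a maximum of exponentials by their sum and using Jensen's inequality gives
$$
\mathbb E\max_{g\in\mathcal G}\Big\{\frac n{16}\|g-f\|^2-\frac14\sum_{i=1}^nZ_{g,i}\Big\}\le\log|\mathcal G|.
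$$
Evaluate the expression at $\hat g$, and use $\mathbb E\sum_iZ_{\hat g,i}\le n\min_g\|g-f\|^2$. ∎

### A.6 Proofs of Theorems 5.1 and 5.2 and the Remarks

**Theorem 5.1.** Lemma 3.2, Theorem 4.3 and Jensen's inequality give
$$
R_n^{\rm inv}(f)\ge\mathcal E_k(f)\exp\Big(-\frac{16I_n}{(k+1)d}\Big).\tag{4}
$$
By Lemma A.1 and $R_t^{\rm inv}(f)\le\mathcal E_0(f)$, we have $I_n\le bn$. ∎

**Theorem 5.2.** For the lower bound, assume $\kappa(f,2\varepsilon)\ge1$ and set $k=\kappa(f,2\varepsilon)-1$, so that $\mathcal E_k(f)>2\varepsilon$. If $R_n^{\rm inv}(f)\le\varepsilon$, Theorem 5.1 with $b\le\log2$ forces $16n>(k+1)d$.

For the upper bound, apply least squares to the class of Lemma A.2, with accuracy $\varepsilon/32$ and $k=\kappa(f,\varepsilon/64)$. Symmetrize this learner. By (1) and Lemma A.3,
$$
R_n^{\rm inv}(f)\le\frac\varepsilon4+\frac\varepsilon2+\frac{16\,kd\,\ell(f,\varepsilon/32)}n .
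$$
This is at most $\varepsilon$ for the stated $n$ when $k\ge1$. When $k=0$, already $R_0^{\rm inv}(f)=\mathcal E_0(f)\le\varepsilon$. ∎

**Remark 5.3.** Given $U\sim H$, draw the inputs from the density $p\circ U$ and the labels from $f\circ U$. The risk of an invariant learner again does not depend on $U$. Since $p\circ U\ge p_0$, it is at least $p_0\,\mathbb E\,\mathcal V(\nu_S,f)$. The inputs carry at most $nc_0$ nats about $U$, and the labels add at most $n\log2$. Apply Theorem 4.3 and Jensen's inequality. ∎

**Remark 5.4.** Let $U'$ be a posterior draw, conditionally independent of $U$ given $S$. Let $u$ and $u'$ be the first rows of $U$ and $U'$. By Lemma 3.2,
$$
R_n^{\rm inv}(f_\lambda)=\|f_\lambda\|^2-\tfrac12\,\mathbb E\Big[e^{-\lambda^2|u-u'|^2/2}+e^{-\lambda^2|u+u'|^2/2}\Big].
$$
The law of $(U,U')$ has divergence at most $I_n\le n\log2$ from $H\otimes H$. The event $\min|u\pm u'|\le\lambda^{-1/2}$ has probability $q_\lambda\to0$ under $H\otimes H$. By data processing, its actual probability is at most $(n+1)\log2/\log(1/q_\lambda)\to0$. Hence the expectation tends to zero, while $\|f_\lambda\|^2\to1/2$. ∎

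### A.7 Proof of Theorem 5.5

**Lower bound.** Take $k=\min\{\lfloor16I_n/d\rfloor,d\}$. Either $k=d$ and $\mathcal E_k(f)=0$, or (4) gives $\mathcal E_k(f)\le eR_n^{\rm inv}(f)$. Thus
$$
\Psi_n(f)\le e\,R_n^{\rm inv}(f)+\frac{16I_n}n .\tag{5}
$$
Let $\bar R=\frac1n\sum_{t<n}R_t^{\rm inv}(f)$. Monotonicity gives $R_n^{\rm inv}(f)\le\bar R$, and Lemma A.1 gives $I_n\le n\bar R/2$. Hence $\Psi_n(f)\le(e+8)\bar R\le11\bar R$.

**Upper bound.** Let $k$ attain $\Psi_n(f)$. If $k=0$, then $\bar R\le\mathcal E_0(f)=\Psi_n(f)$. Otherwise take $\mathcal G$ from Lemma A.2 with $\varepsilon=1/n$, and write $\ell=\ell(f,1/n)$. Mutual information is at most the mean divergence from any fixed law. Choosing the uniform mixture of the sample laws of the targets in $\mathcal G$ gives
$$
I_n\le\log|\mathcal G|+\frac n2\Big(\frac2n+8\mathcal E_k(f)\Big)\le kd\ell+1+4n\,\mathcal E_k(f).
$$
By Lemma A.1 and $\ell\ge\log12$,
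$$
\bar R\le\frac{4I_n}n\le\frac{5kd\ell}n+16\,\mathcal E_k(f)\le7\ell\,\Psi_n(f).\qquad∎
$$

### A.8 Proof of Theorem 5.7

We use the following identity of Guo et al. (2005). If $Z$ is a random vector with finite second moment and $\xi$ is an independent standard Gaussian vector, then
$$
I(Z;Z+\xi)=\frac12\int_0^1\mathbb E\big|Z-\mathbb E[Z\mid\sqrt sZ+\xi]\big|^2\,ds .\tag{6}
$$

**Lower bound.** Put $\rho=R_n^{\rm inv}(\mathcal F)$. Clearly $\rho\ge R_n^*(\mathcal F)$. Fix $f\in\mathcal F$, and apply (6) conditionally on the inputs to $Z=(f(UX_i))_{i\le n+1}$.

Discarding the $i$th label can only increase the error in estimating $Z_i$. By Lemma 3.2, the resulting mean squared error at level $s$ is $R_n^{\rm inv}(\sqrt sf)/s$. Since $\sqrt sf\in\mathcal F$, this is at most $\min\{\mathcal E_0(f),\rho/s\}$. Splitting the integral at $s=1/(32n)$ gives
$$
I_n\le I_{n+1}\le\frac{n+1}2\Big(\frac{\mathcal E_0(f)}{32n}+\rho\log(32n)\Big).
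$$
Inserting this into (5) yields
$$
\Psi_n(f)\le e\rho+\frac{\mathcal E_0(f)}{2n}+16\rho\log(32n).
$$
As $\mathcal E_0(f)\le1$, we have $\Psi_n(f)\ge\min\{\mathcal E_0(f),d/n\}\ge\mathcal E_0(f)/n$. The middle term can therefore be absorbed on the left, and $\Psi_n(f)\le34\rho\log(32n)$.

**Entropy of the class.** Put $r^2=9R_n^*(\mathcal F)+1/n$. Suppose $g_1,\dots,g_M\in\mathcal F$ are pairwise more than $r$ apart and lie in a ball of radius $2r$. Under the uniform prior on these targets, the sample carries at most $2nr^2$ nats. Clipping a learner to $[-1,1]$ and averaging over its randomness does not increase its risk, so we may treat it as an estimator in $L_2(\mu)$. If $\log M\ge4nr^2+2\log2$, Fano's inequality gives $R_n^*(\mathcal F)\ge r^2/8$, a contradiction. Hence $\log M\le6nr^2$.

For $r'\ge r$, the same bound holds for $r'$-separated subsets of $\mathcal F$ in a ball of radius $2r'$, because multiplication by $r/r'$ maps $\mathcal F$ into itself. The part of $\mathcal F$ in any such ball is thus covered by $e^{6nr^2}$ balls of radius $r'$ centered in $\mathcal F$. The class lies in the unit ball around $0\in\mathcal F$, and $r\ge n^{-1/2}$. At most $\lceil\log_2\sqrt n\rceil\le\log(en)$ halvings therefore produce an $r$-net $\mathcal F_0\subseteq\mathcal F$ with
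$$
\log|\mathcal F_0|\le6nr^2\log(en).
$$

**Upper bound.** For each $g\in\mathcal F_0$, take the class of Lemma A.2 with $\varepsilon=1/n$ and with $k$ attaining $\Psi_n(g)$. Let $\mathcal G$ be the union of these classes. Then
$$
\log|\mathcal G|\le6nr^2\log(en)+n\,\ell_n(\mathcal F)\Psi_n(\mathcal F).
$$
Every $f\circ U$ with $f\in\mathcal F$ is within squared distance $2r^2+4/n+16\Psi_n(\mathcal F)$ of $\mathcal G$. By Lemma A.3 and (1), symmetrized least squares over $\mathcal G$ attains the stated bound. ∎

### A.9 Proof of Lemma 6.1

Fix a subspace $V$ of dimension $k$, and write $P=P_V$. Then $0\le P_{jj}\le1$ and $\sum_jP_{jj}=k$.

**(i) Odd targets.** Some $j\le s$ has $P_{jj}\le3/4$, so $|P_{V^\perp}e_j|\ge1/2$. Since $\dim V^\perp\ge2$, there is a unit vector $u\in V^\perp$ with $\langle u,e_j\rangle=1/2$. Let $\tau_u$ and $\tau_j$ be the reflections along $u$ and $e_j$. Their product $Q=\tau_j\tau_u$ has order three. Expanding $\|f+f\circ Q+f\circ Q^2\|^2\ge0$ gives $\langle f,f\circ Q\rangle\ge-\|f\|^2/2$. As $f\circ Q=-f\circ\tau_u$, it follows that $\|f-f\circ\tau_u\|^2\ge\|f\|^2$. Finally $\tau_u\in G_V$, so $\|f-f\circ\tau_u\|\le2\|f-\Pi_Vf\|$.

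**(ii) Additive targets.** Let $g(x)=\sum_jg_j(x_j)$ be the projection of $f$ onto Hermite degrees at least three, so that $\|g_j\|^2=a_j$. This projection commutes with $\Pi_V$. With $W$ Haar distributed on $G_V$,
$$
\|f-\Pi_Vf\|^2\ge\|g-\Pi_Vg\|^2=\sum_ia_i-\mathbb E\langle g\circ W,g\rangle .
$$
Let $c_{ip}$ be the normalized Hermite coefficients of $g_i$. Then
$$
\langle g\circ W,g\rangle=\sum_{i,j}\sum_{p\ge3}c_{ip}c_{jp}W_{ij}^p\le\sum_{i,j}\frac{a_i+a_j}2|W_{ij}|^3 .
$$
Since $W$ and $W^\top$ have the same law, the mean of the right-hand side is $\sum_ia_i\,\mathbb E\sum_j|W_{ji}|^3$.

Fix $i$, and put $u=P_{ii}$ and $m=d-k\ge6$. We have $We_i=Pe_i+\sqrt{1-u}\,\omega$, with $\omega$ uniform on the unit sphere of $V^\perp$. The odd moments of $\omega$ vanish, $\mathbb E\omega_j^2\le1/m$, and $\sum_j\mathbb E\omega_j^4\le3/(m+2)$. Hence
$$
\mathbb E\sum_jW_{ji}^4\le u^2+\frac{6u(1-u)}m+\frac{3(1-u)^2}{m+2}\le\frac{1+u^2}2 .
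$$
By the Cauchy-Schwarz and Jensen inequalities,
$$
\mathbb E\sum_j|W_{ji}|^3\le\sqrt{(1+u^2)/2}\le1-\frac{1-u}4 .
$$
Therefore $\|f-\Pi_Vf\|^2\ge\frac14\sum_ia_i(1-P_{ii})\ge\frac14\sum_{i>k}a_i$.

**(iii) A quadratic threshold.** Write $f=\operatorname{sign}(q)$, where $q(x)=x^\top Dx/\sqrt{2d}$ and $D=\operatorname{diag}(I_{d/2},-I_{d/2})$. The target is invariant under orthogonal maps within each block and changes sign when the blocks are exchanged. Its Hermite component of degree two is therefore $cq$, with $c=\mathbb E|q|$. Since $\mathbb Eq^2=1$ and $\mathbb Eq^4=3+12/d\le5$, Hölder's inequality gives $c^2\ge1/5$.

A $G_V$-invariant symmetric matrix has the form $tI+A$ with $\operatorname{rank}A\le k$. By the Eckart-Young theorem,
$$
\|D-tI-A\|_F^2\ge(d/2-k)\big((1-t)^2+(1+t)^2\big)\ge d-2k
$$
for $k\le d/2$. Hence $\|f-\Pi_Vf\|^2\ge c^2\|q-\Pi_Vq\|^2\ge(1-2k/d)/5$. For $k>d/2$ the claim is trivial. ∎
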